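# A Short Proof of the Bicriteria Bound for Clustering to Minimize the Sum of Diameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doddi, Marathe, Ravi, Taylor and Widmayer gave a bicriteria approximation theorem for partitioning $n$ points of a metric space into $k$ clusters of minimum total diameter. For fixed $x,\epsilon,\delta>0$, it promises at most $((1+\frac2x)\frac e{e-1}+\delta)k$ clusters and ratio $(1+\epsilon)(x+2)\ln\frac n{k\delta}$. We prove this theorem with one greedy rule and one counting lemma. The proof uses no coverage subroutine, no linear program and no estimate of the optimum. It gives the stated constants for every choice of parameters for which the statement is true, including all choices with $\delta\le9$. For very large $\delta$ the statement is false, and the same proof gives the least additive correction, which is below 1.

**CR Classification:** G.2.2

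**Key words:** sum of diameters, greedy algorithms, bicriteria approximation

## 1. Introduction

### 1.1 Motivation

A natural way to cluster is to start from singletons and repeatedly make the merge that costs least per cluster eliminated. The one difficulty with this rule is the last merge, which may pay to eliminate far more clusters than necessary. We show that valuing the last merge separately is enough to obtain the main theorem of Doddi et al. [4], constants included.

### 1.2 Problem Formulation and Previous Work

An instance of $\mathrm{CMSD}_\Delta$ consists of a set $V$ of $n$ nodes, symmetric nonnegative distances $\omega(u,v)$ obeying the triangle inequality, and a positive integer $k\le n$. Let $\mathrm{DIA}(S)$ be the largest distance within $S\subseteq V$, which is zero for a singleton. The *cost* of a partition is the sum of the diameters of its clusters, and $\mathrm{OPT}$ is the least cost with at most $k$ clusters. We assume $\mathrm{OPT}>0$, since otherwise grouping the nodes at distance zero solves the instance.

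For fixed $x,\epsilon,\delta>0$, write

$$K=\Big(\big(1+\tfrac2x\big)\tfrac e{e-1}+\delta\Big)k,\qquad \gamma=(1+\epsilon)(x+2),\qquad \rho=\gamma\ln\frac K{k\delta}.$$

Theorem 2 of [4] asserts that a partition into at most $K$ clusters, of cost at most $\gamma\ln(\frac n{k\delta})\,\mathrm{OPT}$, can be found in polynomial time. If $n\le K$, the singletons are a solution of cost zero, and the formula may even be negative. The assertion therefore concerns $n>K$. The number $\rho$, which depends only on $x,\epsilon,\delta$, is the infimum of the promised ratio over these instances.

The proof in [4] has eleven lemmas. It searches for an estimate of $\mathrm{OPT}$ and builds set cover instances whose weights depend on that estimate. It then works in rounds, each calling the budgeted maximum coverage algorithm of Khuller, Moss and Naor [9].

### 1.3 Summary of Results

1. Whenever $\rho\ge1$, we prove the assertion above exactly as stated. This covers all $x,\epsilon>0$ and all $\delta\le9$; in [4], $\delta$ is meant to be small. The algorithm is deterministic and uses $O(n^4)$ arithmetic operations. The proof relies on no outside result.
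2. Whenever $\rho<1$, the assertion is false. Our algorithm then achieves the stated ratio plus $1-\rho$, and no smaller additive constant is possible.

### 1.4 Other Related Work

Charikar and Panigrahy [2] obtained the first constant ratio with $k$ clusters. The ratio was lowered to $6.546$ [6], to $6+\epsilon$ [1], to $4+\epsilon$ by Eube and Röglin (see [8]), and to $2+\epsilon$ with randomization [8]. Feng et al. [5] recently reached 2, using a dynamic program over recursive partitions generated by expander walks.

A constant ratio $\alpha$ implies the theorem of [4] for parameters with $\rho\ge\alpha$. The shortest constant-factor argument we know is the bicriteria one of [2], which triples disjoint tight balls of a Lagrangian relaxation (see also [8, Lemma 3.1]). It needs a dual solution and a search for the multiplier, and its analysis loses a factor of at least 6 for diameters. This already misses $x=\delta=1$, $\epsilon=0.01$, where $\rho\approx5.3$. Moreover, when $\rho<2$, no algorithm returning only $k$ clusters can prove the theorem unless P = NP (Section 4).

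The closest earlier work is the simple greedy algorithm with logarithmic ratio, also in [2]. We know that algorithm only from summaries, and we claim no novelty for choosing balls greedily. Several other ingredients are also borrowed:

- Greedy selection by cost per unit of progress comes from set cover [3]. Klein and Ravi [10] used it for merging components.
- Working with balls on one representative per cluster, and bounding a merge by the triangle inequality, are from [4].
- Lemma 2 is Gavril's matching argument for vertex cover (see [7]).

Our contribution is the valuation (2) of a merge together with Lemma 3, which treats the last merge and the ordinary merges in one count.

### 1.5 Organization

Section 2 records two elementary facts. Section 3 gives the algorithm and proves the theorem. Section 4 shows what is impossible for small $\rho$, and Section 5 concludes.

## 2. Preliminaries

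### 2.1 A Merging Lemma

**Lemma 1.** *Let $S$ consist of one node from each of several clusters. Replacing these clusters by their union raises the cost by at most $\mathrm{DIA}(S)$.*

*Proof.* Two nodes of one cluster $X$ are within $\mathrm{DIA}(X)$ of each other. Nodes of different clusters $X$ and $Y$ are within $\mathrm{DIA}(X)+\mathrm{DIA}(S)+\mathrm{DIA}(Y)$. □

### 2.2 Balls and Cores

Let $N\subseteq V$. A *ball* of $N$ is a set $\{u\in N:\omega(u,v)\le r\}$ with $v\in N$ and $r\ge0$. Its diameter is at most $2r$.

The *cores* of $N$ are the sets $P_0=N,P_1,P_2,\ldots$, where $P_{j+1}$ is obtained from $P_j$ by deleting a farthest pair of distinct nodes. Cores are needed only when $\rho<2$, which never happens for $\delta\le3$.

**Lemma 2.** *If $C\subseteq V$, $q=|N\setminus C|$ and $2q<|N|$, then $\mathrm{DIA}(P_q)\le\mathrm{DIA}(C)$.*

*Proof.* Otherwise each of $P_0,\ldots,P_q$ has diameter greater than $\mathrm{DIA}(C)$. Their farthest pairs are then $q+1$ disjoint pairs, each containing a node of $N\setminus C$, which is impossible. □

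## 3. Approximating $\mathrm{CMSD}_\Delta$

### 3.1 Algorithm Overview

The algorithm takes a number $\mu\in\{1,2\}$, a rational $c>2$ and an integer $M$ such that

$$\Big(1-\frac2c\Big)M>\begin{cases}k&\text{if }\mu=2,\\ 2k&\text{if }\mu=1.\end{cases}\tag{1}$$

It merges clusters until fewer than $M$ remain. Throughout, $N$ holds one representative from each cluster.

Suppose $m=|N|\ge M$. A *candidate* is a ball or core of $N$ with at least two nodes. Merging the clusters represented in a set $S\subseteq N$ leaves $m-|S|+1$ clusters. Call $S$ *final* if this number is less than $M$; a final set has at least two nodes. The *allowance* of a candidate $S$ is

$$A(S)=\begin{cases}c\,(|S|-1)/m&\text{if $S$ is not final},\\ \mu+c\,(m-M)/m&\text{if $S$ is final}.\end{cases}\tag{2}$$

> **GREEDY-MERGE**
>
> 1. Make every node a singleton cluster, and set $N=V$.
> 2. **while** $|N|\ge M$ **do**
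>    - (a) Choose a candidate $S$ minimizing $\mathrm{DIA}(S)/A(S)$.
>    - (b) Merge the clusters represented in $S$, and delete all but one node of $S$ from $N$.
> 3. Return the clusters.

### 3.2 Correctness of the Algorithm

**Lemma 3.** *If $m=|N|\ge M$, then some candidate $S$ has $\mathrm{DIA}(S)\le A(S)\,\mathrm{OPT}$.*

*Proof.* Scale so that $\mathrm{OPT}=1$, and suppose that $\mathrm{DIA}(S)>A(S)$ for every candidate. Let $C_1,\ldots,C_\ell$, with $\ell\le k$, be the clusters of an optimal partition that meet $N$. Put $D_i=\mathrm{DIA}(C_i)$ and $n_i=|C_i\cap N|$. Let $B_i$ be the ball of radius $D_i$ about a node of $C_i\cap N$. Then $|B_i|\ge n_i$ and $\mathrm{DIA}(B_i)\le2D_i$. Our supposition gives

$$n_i\le1+\frac{2m}cD_i\qquad\text{if $B_i$ is not final},\tag{3}$$

$$2D_i>\mu+\frac{c(m-M)}m\qquad\text{if $B_i$ is final}.\tag{4}$$

(If $B_i$ is a singleton, (3) is trivial.)

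If no $B_i$ were final, summing (3) would give $m\le k+2m/c$, contrary to (1) and $m\ge M$. So we may assume that $B_1$ is final. Since $D_1\le1$, inequality (4) is a contradiction when $\mu=2$.

Now let $\mu=1$. By (4), every final $B_i$ has $D_i>1/2$, so $B_1$ is the only one. Let $q=|N\setminus C_1|$. Summing (3) over $i\ge2$, and then using (4), $m\ge M$ and (1) in turn, we get

$$q\le k-1+\frac{2m}c(1-D_1)<k-1+\frac mc-(m-M)\le k-1+\frac Mc<\frac M2-1.$$

Thus the core $P_q$ exists. Merging along it leaves $2q+1<M$ clusters, so it is a final candidate. By Lemma 2, $\mathrm{DIA}(P_q)\le D_1\le1\le A(P_q)$, a contradiction. □

**Theorem 1.** *If (1) holds and $n\ge M$, then* GREEDY-MERGE *returns fewer than $M$ clusters, of cost at most $(\mu+c\ln\frac nM)\,\mathrm{OPT}$. It uses $O(n^4)$ arithmetic operations.*

*Proof.* Every iteration shrinks $N$, so there are fewer than $n$ iterations. The balls about one center are nested, so their diameters can all be found in $O(n^2)$ operations. Each core also takes $O(n^2)$ operations. An iteration therefore takes $O(n^3)$.

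By Lemmas 1 and 3, an iteration that chooses $S$ raises the cost by at most $A(S)\,\mathrm{OPT}$. Let $n=m_1>\cdots>m_t\ge M$ be the sizes of $N$ at the starts of the iterations, and define $m_{t+1}=M$. The last chosen set is final and the others are not. Since $1-y\le\ln(1/y)$ for $y>0$, the allowances sum to

$$\mu+c\sum_{j=1}^t\frac{m_j-m_{j+1}}{m_j}\le\mu+c\sum_{j=1}^t\ln\frac{m_j}{m_{j+1}}=\mu+c\ln\frac nM.\qquad\square$$

It remains to substitute the parameters of [4].

**Theorem 2.** *Fix $x,\epsilon,\delta>0$. A polynomial time algorithm for $\mathrm{CMSD}_\Delta$ returns at most $K=((1+\frac2x)\frac e{e-1}+\delta)k$ clusters. Their cost is zero if $n\le K$, and otherwise is at most*

$$\Big((1+\epsilon)(x+2)\ln\frac n{k\delta}+\max\{0,1-\rho\}\Big)\mathrm{OPT}.$$

*In particular, Theorem 2 of [4] holds as stated whenever $\rho\ge1$.*

*Proof.* Take $M=\lfloor K\rfloor+1$ and a rational $c\in[x+2,\gamma]$. Take $\mu=2$ if $\rho\ge2$, and $\mu=1$ otherwise.

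To check (1), write $a=1+\frac2x$ and $\beta=\frac e{e-1}$. Then $1-2/c\ge1/a$ and $M>K>ak$, which suffices for $\mu=2$. If $\mu=1$, then $\rho<2<\gamma$, so $k\delta>K/e$. Hence $K=\beta ak+k\delta>\beta ak+K/e$. This gives $K>\beta^2ak>2ak$, as required.

If $n\le K$, the algorithm returns the singletons. Otherwise Theorem 1 gives at most $\lfloor K\rfloor$ clusters, with ratio at most

$$\mu+c\ln\frac nM\le\max\{1,\rho\}+\gamma\ln\frac nK=\gamma\ln\frac n{k\delta}+\max\{0,1-\rho\}.\qquad\square$$

### 3.3 Additional Observations Concerning the Algorithm

The ranges of $\delta$ quoted earlier follow from $\rho=\gamma\ln(1+\beta a/\delta)$. Using $\ln(1+y)\ge2y/(2+y)$ for $y\ge0$, together with $(x+2)^2\ge8x$ and $\beta>3/2$, we obtain

$$\frac1\rho\le\frac1{2(x+2)}+\frac{\delta x}{\beta(x+2)^2}\le\frac14+\frac\delta{12}.$$

So $\rho\ge1$ for $\delta\le9$, and $\rho\ge2$ for $\delta\le3$. In the latter range one can omit the cores, Lemma 2 and the last paragraph of the proof of Lemma 3.

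The method of [4] stops at about $1.6k$ clusters, but Theorem 1 has no such limit. Taking $\mu=2$, $c=2+2/\eta$ and $M=\lfloor(1+\eta)k\rfloor+1$ gives the following.

**Corollary 1.** *For every rational $\eta>0$,* GREEDY-MERGE *finds at most $(1+\eta)k$ clusters of cost at most $(2+(2+\frac2\eta)\ln\frac nk)\,\mathrm{OPT}$.* □

With $2k$ clusters the ratio is $2+4\ln(n/k)$, compared with $O(1)+10\ln(n/k)$ in [4, Corollary 1].

## 4. Non-Approximability Results

The two propositions below are not used in the proof of Theorem 2. Both consider instances with $n=\lfloor K\rfloor+1$. For these, the ratio promised in [4] is at most $\rho+\gamma/K$, and it tends to $\rho$ as $k$ grows.

**Proposition 1.** *If $\rho<1$, the term $1-\rho$ in Theorem 2 cannot be replaced by a smaller constant, regardless of running time.*

*Proof.* Take $\lfloor K\rfloor+1$ nodes at mutual distance 1. Then $\mathrm{OPT}=1$. Every partition into at most $K$ clusters has a cluster with at least two nodes, and so costs at least 1. Now let $k\to\infty$. □

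For example, $x=2$, $\epsilon=0.01$, $\delta=100$, $k=1$ and $n=104$ give a promised ratio below $0.16$. The discrepancy arises in [4, Lemma 10], where $\ln\frac n{k\delta}$ serves as a number of rounds without being rounded up.

**Proposition 2.** *If $\rho<2$ and $\mathrm P\ne\mathrm{NP}$, no polynomial time algorithm achieves ratio $\gamma\ln\frac n{k\delta}$ for all $n>K$ while returning at most $k$ clusters.*

*Proof.* With at most $k$ clusters, achieving any constant ratio below 2 is NP-hard [4, Proposition 2]. Take an instance with $n_0$ nodes and largest distance $W$, so that $\mathrm{OPT}\le W$. Add $p$ nodes, each at distance $2W$ from all others, and raise $k$ by $p$. Choose $p=O(n_0)$ with $p\ge2n_0$ and $\rho+\gamma/K\le1+\rho/2$. Since $K>3p/2\ge n_0+p$, we can add zero-distance copies of an original node until $n=\lfloor K\rfloor+1$.

Any solution of cost below $2W$ keeps the $p$ distant nodes as singletons. Hence the optimum is unchanged, and the supposed algorithm would achieve ratio $1+\rho/2<2$ on the original instance. □

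## 5. Concluding Remarks

The theorem of Doddi et al. holds exactly when $\rho\ge1$, and one greedy rule proves it throughout that range. The case $\mu=1$ also shows that extra clusters permit ratios below 2 when $n$ is close to the number of clusters allowed. It would be interesting to know whether $O(k)$ clusters permit a constant ratio below 2 for all $n$.
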